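# Limits of Spectral-graph Based Classification: Sharp Error and Risk Bounds for the Normalized Radial Basis Function Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Pan and Wu showed that a normalized radial basis function network (nRBFN) has perfect fit and low spectral risk when its similarity graph has no weight between classes. We determine how far this condition can be relaxed, and what it costs to meet it. Let $\epsilon\ge1$ be the fitting error, $\gamma$ the spectral risk and $\kappa$ the between-class weight, all measured on the data distribution. For log-concave data and arbitrary labels, every Gaussian nRBFN satisfies $\epsilon-1\ge c\kappa/\log(e\gamma/\kappa)$. The constant is absolute, and the bound is attained up to a constant for all small $\kappa$ and all large $\gamma$. We then optimize over the basis, the width and the weights together. For a spherical class boundary in dimension $p\ge3$, the least spectral risk at fitting error $1+\eta$ is $\eta^{-(p-1)(p-2)/(2p)}$, up to logarithms of $1/\eta$ and of the basis size. Giving the basis vectors one extra coordinate lowers the exponent to $(p-3)/2$.

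**Keywords:** classification, spectral graph, radial basis function network, spectral risk, localization, Voronoi diagram.

## 1 Introduction

An nRBFN [12, 16] classifies a point by averaging the votes of its basis vectors, weighted by normalized Gaussian similarities. Hu, Pan and Wu [8] read these similarities as a bipartite graph between the basis and the data. They call the graph *ideal* if it has no weight between different classes. In that case the fit is perfect. For balanced classes and basis, their measure of overfitting, the spectral risk, then lies between the number of classes $K$ and the basis size $r$.

A Gaussian graph is never exactly ideal. The perturbation analysis in [8] requires the noise to be smaller than the least singular value of the normalized similarity matrix. The spectral risks in their experiments are often $10^8$ to $10^{10}$, far above $r$. They leave two problems open: an analysis for noise of ordinary size, and the optimal choice of basis.

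The difficulty in both problems is that the votes may be large and of either sign. Cancellation might allow an accurate fit on a graph that is far from ideal. We measure exactly how much it can achieve.

### 1.1 Our Work

We work with the population versions of the quantities in [8], and obtain three results.

1. **A sharp converse to the ideal graph condition.** For log-concave data, an error $m$ times smaller than the between-class weight $\kappa$ requires a spectral risk of order at least $\kappa e^{cm}$ (Theorem 4). There is no dependence on the dimension, the number of classes, the basis or the width. Theorem 6 gives matching examples.

2. **A geometric formula for the optimal risk.** For uniform data on a convex body and any labels, nearly ideal networks are optimal up to logarithmic factors. The least risk is governed by the sum of the square roots of Voronoi cell volumes (Theorem 7).

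3. **The exact exponent for a sphere.** With two classes separated by a sphere, the optimal risk grows with exponent $(p-1)(p-2)/(2p)$ (Theorem 10). One extra coordinate lowers the exponent by exactly $1/p$ (Proposition 11).

Section 2 reviews the definitions. Section 3 treats a given graph, and Section 4 treats the best basis. Sections 5 and 6 discuss related and future work.

**Notations.** $|\cdot|$: Euclidean norm of a vector, or volume of a set. $\|\cdot\|$: norm in $L^2(\mu)$. $e_1,\dots,e_K$: coordinate vectors of $\mathbb R^K$. $\hat x=x/|x|$. $\nu(h)=\int h\,d\nu$. The constants $c,C>0$ may change from line to line. They are absolute in Section 3 and the appendix, and depend only on $p$ in Section 4.

## 2 Fitting Error and Spectral Risk: a Review

Let $\mu$ be a probability measure on $\mathbb R^p$, and let measurable classes $\mathcal C_1,\dots,\mathcal C_K$ partition $\mathbb R^p$. Put $F(x)=e_k$ on $\mathcal C_k$. A *network* consists of basis vectors $G_1,\dots,G_r\in\mathbb R^p$ (repetitions allowed), a width $\sigma>0$, and votes $X_1,\dots,X_r\in\mathbb R^K$. Its output is
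$$
Y(x)=\sum_iX_iw_i(x),\qquad 
w_i(x)=\frac{e^{-|x-G_i|^2/2\sigma^2}}{\sum_je^{-|x-G_j|^2/2\sigma^2}}.
$$
Each $w_i$ is log-concave, because $1/w_i$ is a sum of exponentials of affine functions.

**Definition 1 (fitting error and spectral risk [8]).** Put $f=\|F-Y\|^2$ and $\Gamma=\|X\|_F^2\sum_i\|w_i\|^2$. For $Y\neq0$, the fitting error and the spectral risk are
$$
\epsilon=1+f/\|Y\|^2,\qquad \gamma=\Gamma/\|Y\|^2 .
$$

When $\mu$ is the empirical measure of a training set, these are the quantities of [8], and their regularized objective divided by the sample size is $f+\lambda\Gamma$. We take $\mu$ to be the data distribution, so $f$ is the expected squared error on a new point. Our lower bounds hold for all votes, however they were trained.

**Definition 2 (between-class weight).** The between-class weight of the graph is
$$
\kappa=\sum_i\min_k\int_{\mathbb R^p\setminus\mathcal C_k}w_i\,d\mu .
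$$

This is the weight that joins different classes when each basis vector is given its most favorable label. An ideal graph has $\kappa=0$.

Put $H=\sum_i|X_i|w_i$. The triangle and Cauchy–Schwarz inequalities give
$$
\|Y\|\le\|H\|\le\sum_i|X_i|\,\|w_i\|\le\sqrt\Gamma, \tag{1}
$$
so $\gamma\ge1$. If $\epsilon\le5/4$, then $\|Y\|\le1+\sqrt f\le1+\|Y\|/2$, and therefore
$$
f\le4(\epsilon-1),\qquad \Gamma\le4\gamma. \tag{2}
$$

## 3 Error and Risk Bounds for a Given Graph

We first bound the contribution of a single basis vector to $\kappa$, and then sum over the basis. Afterwards we draw the consequences for regularization and show that the bound is sharp.

### 3.1 Lower Bound

Two tools are needed. The first is the localization theorem of Kannan, Lovász and Simonovits.

**Lemma 1 ([9], Theorem 2.7).** *Let $f_1,\dots,f_4$ be nonnegative continuous functions on $\mathbb R^p$. Suppose that $\nu(f_1)\nu(f_2)\le\nu(f_3)\nu(f_4)$ whenever $\nu$ is a measure $e^{\beta t}dt$, $\beta\in\mathbb R$, on a line segment with length parameter $t$. Then the inequality holds whenever $\nu$ has a compactly supported log-concave density.*

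By monotone convergence, it then holds for every integrable log-concave density. The second tool is proved in Appendix A. Write $E=\{e_1,\dots,e_K\}$.

**Lemma 2.** *Let $m\ge1$. Let $\Phi$ be a $\mathbb C^K$-valued function, holomorphic near the disc $|u|\le2$ and real on the real axis, with $|\Phi|\le8e^m$ on that disc. If $\operatorname{dist}(\Phi(0),E)\ge1/2$, then*
$$
\int_{-1}^1\operatorname{dist}(\Phi(u),E)^2\,du\ge c/m .
$$

The output $Y$ may have poles arbitrarily close to real space, so Lemma 2 does not apply to it directly. The remedy is to weight the data by $w_i$. On any line, the weighted measure then has no longer a length scale than the pole-free region of $Y$.

**Lemma 3.** *Let $m\ge1$ and $0<\theta\le1$. Let $\psi$ be integrable and log-concave, and put $d\nu=w_i^\theta\psi\,dx$ for some $i$. Then*
$$
\min_k\nu(\mathbb R^p\setminus\mathcal C_k)\le\frac{Cm}{\theta}\int\big(|F-Y|^2+e^{-m}H^2\big)\,d\nu .
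$$

*Proof.* Put $q=\operatorname{dist}(Y,E)\le|F-Y|$ and $h=q^2+e^{-m}H^2$. Fix a continuous $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. For $T\subseteq\{1,\dots,K\}$, let $\chi_T=\sum_{k\in T}\chi(|Y-e_k|)$. Then $\chi_T+\chi_{T^c}\le1$. The first three steps prove
$$
\nu(\chi_T)\,\nu(\chi_{T^c})\le\frac{Cm}\theta\,\nu(1)\,\nu(h). \tag{3}
$$

First, by Lemma 1 we may replace $\psi\,dx$ by $e^{\beta t}dt$ on a segment $[a,b]$. On its line,
$$
w_j=c_je^{\beta_jt}/Z(t),\qquad Z(t)=\sum_jc_je^{\beta_jt},\qquad c_j>0.
$$
Multiply all terms by a common exponential so that the $i$th term is $e^{-\beta t/\theta}$. The density of $\nu$ is then $\pi=Z^{-\theta}\mathbf 1_{[a,b]}$, which is log-concave. Let $s=\min(\nu(\chi_T),\nu(\chi_{T^c}))$. It suffices to show that $\nu(h)\ge c\theta s/m$ when $s>0$.

Remove mass $s/3$ from each end of the segment. The remaining interval meets the open set where $|Y-e_k|<1/2$ for some $k\in T$. It also meets the corresponding set for $T^c$, and the two sets are disjoint. By connectedness it contains a point $t_0$ with $q(t_0)\ge1/2$.

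Second, we find an interval on which $Z$ is controlled. Put $\pi_0=\pi(t_0)$ and $\ell=s/(12\pi_0)$. Each side of $t_0$ has mass at least $4\ell\pi_0$. We have $\pi\le e\pi_0$ on $[t_0,t_0+\ell]$. Otherwise log-concavity would give $\pi(t_0-v)\le\pi_0e^{-v/\ell}$ for $v\ge0$, leaving mass at most $\ell\pi_0$ on the left.

If $\pi(t_0+\ell)<\pi_0/e$, then $\pi(t_0+v)\le\pi_0e^{-v/\ell}$ for $v\ge\ell$. The mass on the right would be at most $(e+1/e)\ell\pi_0$, which is again too small. By symmetry and log-concavity,
$$
\pi\ge\pi_0/e\quad\text{on }[t_0-\ell,t_0+\ell]. \tag{4}
$$
In particular, $Z(t_0\pm\ell)\le e^{1/\theta}Z(t_0)$. Since $Z$ is log-convex, $Z(t)\le eZ(t_0)$ for $|t-t_0|\le\theta\ell$.

Third, use the variable $u=(t-t_0)/(\theta\ell)$, and scale $Z$ to equal $1$ at $u=0$. For complex $|u|\le1$ we have $|Z(u)|\le Z(\operatorname{Re}u)\le e$. The Schwarz lemma gives $|Z(u)-1|\le4|u|$, so $|Z|\ge1/2$ on $|u|\le1/8$.

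The function $HZ$ is a nonnegative combination of exponentials, so it is convex on the real line. Its value at a point is at most its mean over the unit interval centered there. Hence, for $|u|\le1/8$,
$$
|Y(u)|\le2\,(HZ)(\operatorname{Re}u)\le2e\int_{-1}^1H .
$$
If $\int_{-1}^1h\,du\le1$, the right side is at most $2\sqrt2\,e^{1+m/2}\le8e^m$, and Lemma 2 applies to $\Phi(u)=Y(u/16)$. So in every case $\int_{-1}^1h\,du\ge c/m$. By (4),
$$
\nu(h)\ge\frac{\pi_0}{e}\,\theta\ell\,\frac cm=\frac{c\,\theta s}{12e\,m}.
$$
This proves (3).

Finally, return to $\mathbb R^p$ and normalize $\nu$ to have mass one. Let $U_k=\{|Y-e_k|\le1/4\}$ and $a_k=\nu(U_k)$. Then $1-16\nu(h)\le\sum_ka_k\le1$. Averaging (3) over all $T$ gives
$$
\frac{Cm}\theta\,\nu(h)\ge\sum_{k\ne l}a_ka_l\ge1-32\nu(h)-\max_ka_k .
$$
Thus some $U_k$ has a complement of mass at most $(Cm/\theta)\nu(h)$. On $U_k\setminus\mathcal C_k$ we have $|F-Y|\ge\sqrt2-1/4>1$, and the lemma follows. ∎

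**Theorem 4.** *Let $\mu$ have a log-concave density. For all classes, all networks and all $m\ge1$,*
$$
\kappa\le Cm\,(f+e^{-m}\Gamma). \tag{5}
$$
*Consequently, if $\kappa>0$,*
$$
\epsilon-1\ge\frac{c\,\kappa}{\log(e\gamma/\kappa)} . \tag{6}
$$

*Proof.* Apply Lemma 3 with $\theta=1$ and $\psi$ the density of $\mu$. Summing over $i$, and using $\sum_iw_i=1$ and (1), gives (5).

Suppose $\Gamma\le B$ with $B\ge1$. Take $m=2\log(2CB/\kappa)$, where $C\ge1$ is the constant in (5). Since $me^{-m}\le e^{-m/2}$, the second term of (5) is at most $\kappa/2$. Hence
$$
f\ge c\kappa/\log(eB/\kappa). \tag{7}
$$
If $\epsilon\le5/4$, then (6) follows from (2) and (7) with $B=4\gamma$. Otherwise it follows from $\kappa\le1$. ∎

Some hypothesis on $\mu$ is necessary. Take two equally likely points of different classes as both data and basis, and choose $\sigma$ so that the normalized similarities are $3/4$ and $1/4$. Inverting this matrix gives $\epsilon=1$ and $\gamma=25/8$, although $\kappa=1/4$.

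The only property of the Gaussian used above is that $\log(w_j/w_i)$ is affine. Lemma 3 and Theorem 4 therefore hold for every softmax of affine functions.

### 3.2 Effect of Regularization

The between-class weight determines the optimal regularized objective, up to a logarithm and the term $\lambda r$. The noise need not be small.

**Corollary 5.** *Let $\mu$ have a log-concave density, and let $0<\lambda\le1/e$. For every basis and width,*
$$
\frac{c\,\kappa}{\log(1/\lambda)}\le\min_X\,(f+\lambda\Gamma)\le2\kappa+\lambda r .
$$
*If $\kappa>0$ and the votes minimize the regularized objective on any finite training set, their expected error under $\mu$ satisfies $f\ge c\kappa/\log\big(er/(\lambda\kappa)\big)$.*

*Proof.* The first lower bound is (5) with $m=\log(1/\lambda)$.

For the upper bound, let each vote be the indicator of the best label in Definition 2. Then $\Gamma\le r$. If the wrongly labeled basis vectors have total weight $t$ at $x$, then $|F(x)-Y(x)|^2\le2t^2\le2t$. So $f\le2\kappa$.

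On a training set, the objective equals $1$ at $X=0$. Since $\sum_iw_i^2\ge1/r$ everywhere, the minimizer has $\|X\|_F^2\le r/\lambda$. Since $\sum_iw_i^2\le1$, its population value of $\Gamma$ is at most $r/\lambda$. Now apply (7). ∎

### 3.3 Sharpness

The logarithm in (6) is attained already on an interval.

**Theorem 6.** *There are absolute constants $c,C$ with the following property. For all $0<\kappa_0\le c$ and $\gamma_0\ge C$, there are a uniform distribution on an interval, two classes, and a network with basis in that interval, such that*
$$
\kappa\ge\kappa_0,\qquad\gamma\le\gamma_0,\qquad \epsilon-1\le\frac{C\kappa_0}{\log(e\gamma_0/\kappa_0)} .
$$

*Proof.* Let $R=1/(12\kappa_0)$, let $\mu$ be uniform on $[-2,R-2]$, and let $\mathcal C_1=\{x<-1\}$. Fix an integer $m\ge1$ and put $\sigma^2=1/m$. The basis consists of the points $j/m$ for $0\le j\le m$, together with $M=\lceil e^{9m/2}\rceil$ copies of the point $3$.

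Put $z=e^x$. After a common factor is cancelled, the denominator of the network is
$$
Z(z)=\sum_{j=0}^me^{-j^2/2m}z^j+bz^{3m},\qquad 1\le b\le2 .
$$
For $0\le z\le e^{-1/2}$ we have $1\le Z\le6$. Thus $w_0\ge1/6$ on $[-2,-1/2]$, which gives $\kappa\ge1/(12R)=\kappa_0$.

The function $\varphi=Z\mathbf 1_{[0,1/e]}$ has variation at most $12$ on $[-3,3]$. Its coefficients in the Chebyshev polynomials $T_k(z/3)$ are therefore $O(1/(k+1))$. Let $N(z)=\sum_{j\le m}n_jz^j$ be the partial sum through degree $m$. Parseval's identity gives
$$
\int_{-3}^3|N-\varphi|^2\,dz\le C/m .
$$
On $|z|=1$ we have $|T_k(z/3)|\le\big((1+\sqrt{10})/3\big)^k\le e^{k/2}$. Cauchy's estimate then gives $|n_j|\le Ce^{m/2}$.

Give $j/m$ the vote $(v_j,1-v_j)$, where $v_j=n_je^{j^2/2m}$. Give each copy of $3$ the vote $e_2$. Then $Y=(N/Z,\,1-N/Z)$. The error in the first coordinate is at most $|N-\varphi|$ for $e^{-2}\le z\le3$, and at most $Cz^{-m}$ for $z\ge3$. Integrating against $dz/(Rz)$ gives $f\le C\kappa_0/m$. In particular, $\|Y\|\ge1/2$ when $\kappa_0$ is small.

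Next, $\|X\|_F^2\le C(m+1)e^{2m}+M\le CM$. The copies of $3$ contribute at most $1/M$ to $\sum_i\|w_i\|^2$. The other basis vectors have total weight at most $2z^{-2m}$ for $z\ge3$, so they contribute at most $C/R$. Therefore
$$
\gamma\le C_1(1+\kappa_0e^{9m/2})
$$
with $C_1$ absolute. Take the largest integer $m$ for which this bound is at most $\gamma_0$. If $\gamma_0$ exceeds a large absolute constant, then $m\ge1$ and $m\ge c\log(e\gamma_0/\kappa_0)$. ∎

## 4 Error and Risk Bounds for the Best Basis

We now let the basis and the width vary. We first reduce the problem to Voronoi diagrams, for arbitrary classes. Then we solve the Voronoi problem for a sphere. Throughout this section, $\mu$ is uniform on a convex body $\Omega\subset\mathbb R^p$.

### 4.1 Reduction to Nearest-center Rules

**Definition 3 (nearest-center rule).** A nearest-center rule is a finite set of distinct labeled points, called centers. It gives each point the label of the closest center, with ties broken by index. Its *error* is the $\mu$-measure of the misclassified set. If $V_i$ are its Voronoi cells within $\Omega$, its *cost* is
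$$
\Lambda=\Big(\sum_i\sqrt{\mu(V_i)}\Big)^2\ge1 .
$$

**Theorem 7.** *Let $0<\eta\le1/100$.*

*(a) Suppose a network has $r$ basis vectors, spectral risk $\gamma$ and $\epsilon\le1+\eta$. Put $L=\log(8r\gamma/\eta)$. Then a subset of its basis, suitably labeled, is a nearest-center rule with error at most $CL^2\eta$ and cost at most $CL^{p+2}\gamma$.*

*(b) Suppose a nearest-center rule has $N$ centers, cost $\Lambda$ and error at most $\eta$. Then a network on these centers has $r\le2N^{3/2}$, $\epsilon\le1+3\eta$, $\kappa\le2\eta$ and $\gamma\le3\Lambda$.*

*Proof.* (a) Let $A_i=\{x\in\Omega:w_i(x)\ge e^{-L}\}$, a convex set, and let $b_i=\max_\Omega w_i$. Shrink $A_i$ by the factor $1/L$ toward a maximizer of $w_i$. By log-concavity, $w_i\ge b_i/e$ on the image. Hence
$$
b_i\sqrt{\mu(A_i)}\le eL^{p/2}\|w_i\|. \tag{8}
$$
By (2) and $\sum_iw_i^2\ge1/r$, we have $\sum_i|X_i|\le2r\sqrt\gamma\le e^L/4$. Outside a set of measure $4f\le16\eta$ we have $|Y(x)|\ge1/2$, and so
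$$
\sum_{i:\,x\in A_i}|X_i|\,w_i(x)\ge1/4. \tag{9}
$$

We sample the basis, in the manner of Maurey [14]. Keep each index $i$ independently with probability $\min(1,4L|X_i|b_i)$. A point satisfying (9) lies in no kept $A_i$ with probability at most $e^{-L}\le\eta$. So the expected uncovered measure is at most $17\eta$.

Put $S=24eL^{1+p/2}\sqrt\gamma$. By (8), (1) and (2), the expected sum of $\sqrt{\mu(A_i)}$ over kept indices is at most $S/3$. By Markov's inequality, some outcome has uncovered measure at most $51\eta$ and sum at most $S$.

Discard the indices with $\sqrt{\mu(A_i)}<\eta/S$. This uncovers additional measure at most $\eta$. Discard repeated basis vectors too. The remaining set $J$ is nonempty and has at most $S^2/\eta$ elements. Let $V_i$, $i\in J$, be its Voronoi cells.

If $x\in V_i\cap A_j$ with $i,j\in J$, then $w_i(x)\ge w_j(x)$, so $x\in A_i$. Therefore $\sum_J\mu(V_i\setminus A_i)\le52\eta$. By Cauchy–Schwarz,
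$$
\sum_J\sqrt{\mu(V_i)}\le S+\sqrt{52\eta\cdot S^2/\eta}\le9S .
$$
This bounds the cost.

To choose the labels, apply Lemma 3 with $\theta=1/L$, $m=L$, and $\psi$ the density of $\mu$ restricted to the convex set $V_i\cap A_i$. On that set $1/e\le w_i^\theta\le1$. So some label $k$ satisfies
$$
\mu\big((V_i\cap A_i)\setminus\mathcal C_k\big)\le CL^2\int_{V_i}\big(|F-Y|^2+e^{-L}H^2\big)\,d\mu .
$$
The total error is at most $52\eta+CL^2(f+e^{-L}\Gamma)\le CL^2\eta$.

(b) Delete the centers whose cells have measure zero. Repeat center $i$ exactly $r_i=\lceil N\sqrt{\mu(V_i)}\rceil$ times, with the indicator of its label as its vote. Then $\|X\|_F^2=r\le2N\sqrt\Lambda\le2N^{3/2}$.

As $\sigma\to0$, dominated convergence shows that $\|Y\|\to1$, $\limsup f\le2\eta$ and $\limsup\kappa\le\eta$. The sum of the squared norms of the weights tends to $\sum_i\mu(V_i)/r_i\le\sqrt\Lambda/N$. A small enough $\sigma$ gives the claim. ∎

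### 4.2 Spherical Boundary: Upper Bound

From now on $p\ge3$ and $\Omega=\{|x|\le2\}$. The *inner* class is $\{|x|\le1\}$, and the *outer* class is its complement. Put
$$
\omega=\frac{(p-1)(p-2)}{2p}.
$$
Let $\mathcal N(t)$ denote a maximal $t$-separated subset of the unit sphere. It has at most $Ct^{1-p}$ points, and every unit vector is within distance $t$ of it.

The natural design places pairs of centers across the sphere at spacing $\sqrt\eta$, with cells of diameter about $\sqrt\eta$. Its cost is of order $\eta^{-(p-2)/2}$. We do better by gathering the centers into tight clusters, from which long thin cells run almost tangentially to the sphere.

**Proposition 8.** *For small $\eta>0$, there is a nearest-center rule with at most $C\eta^{-(p-1)/2}$ centers, all in $\Omega$, with error at most $C\eta$ and cost at most $C\eta^{-\omega}$.*

*Proof.* Let $\rho$ be a power of $1/2$ within a factor two of $\eta^{(p-1)/(2p)}$. For small $\eta$ we have $\sqrt\eta\le\rho\le1/8$. Choose $\mathcal N(\rho)$ and $\mathcal N(\sqrt\eta)$ disjoint. There are four types of centers.

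1. The points $z\in\mathcal N(\rho)$, labeled inner.
2. The points $z+|z-v|^2v$, labeled outer, for $z\in\mathcal N(\rho)$ and $v\in\mathcal N(\sqrt\eta)$ with $|z-v|\le2\rho$.
3. The points $(1+8\rho^2)z$, labeled outer, for $z\in\mathcal N(\rho)$.
4. The points $(1-t)z$, labeled inner, and $(1+t)z$, labeled outer, for $t=2\rho,4\rho,\dots,1/2$ and $z\in\mathcal N(t/4)$.

Each $v$ is paired with at most $C$ points $z$, so the number of centers is as stated. A center $b$ of type 2 is the mirror image of $z$ in the tangent plane at $v$. For this $b$, and for $a=(1+8\rho^2)z$,
$$
\begin{aligned}
|x-b|^2-|x-z|^2&=-2|z-v|^2(\langle x,v\rangle-1),\\
|x-a|^2-|x-z|^2&=-16\rho^2(\langle x,z\rangle-1)+64\rho^4 .
\end{aligned} \tag{10}
$$

First, we bound the error. Write $d(x)=\big||x|-1\big|$. Every $x$ is within $d(x)+\rho$ of a center of type 1. So a center of type 4 on the other side of the sphere is never closest to $x$. Together with (10), this shows that all points with $|x|<1$ are labeled correctly.

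Suppose $|x|>1+\eta$ and its closest center $z$ is of type 1. Then $|z-\hat x|\le\rho$. Choose $v\in\mathcal N(\sqrt\eta)$ within $\sqrt\eta$ of $\hat x$. We have $|z-v|\le2\rho$ and $\langle x,v\rangle\ge(1+\eta)(1-\eta/2)>1$. By (10), the mirror image of $z$ is closer, a contradiction. The error is therefore at most $C\eta$.

Second, we show that cells of type 2 lie in the shell $1\le|x|\le1+26\rho^2$. Let $x$ be in the cell of $b=z+|z-v|^2v$. Write $|x|=1+d$, and assume $d\ge8\rho^2$. Choose a center $a'$ of type 3 with $|\hat a'-\hat x|\le\rho$. Then $1\le|b|\le|a'|\le|x|$. Apply the identity
$$
|x-g|^2=(|x|-|g|)^2+|x||g|\,|\hat x-\hat g|^2
$$
to both sides of $|x-b|^2\le|x-a'|^2$. It gives $|\hat x-\hat b|\le2\rho$. Since $|\hat b-z|\le8\rho^2$, we get $|\hat x-z|\le3\rho$, and hence $\langle x,z\rangle-1\ge d-9\rho^2$. Now (10) and $|x-b|\le|x-a|$ give
$$
-8\rho^2d\le-16\rho^2(d-9\rho^2)+64\rho^4,
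$$
that is, $d\le26\rho^2$. By Cauchy–Schwarz, these cells contribute at most $C\rho\,\eta^{-(p-1)/4}$ to $\sqrt\Lambda$.

Third, we treat the other cells. Let $D(x)$ be the distance from $x$ to its closest center. If $t\le d(x)\le2t$ for one of the levels $t$, then $D(x)\le d(x)-t+3t/8\le\frac34d(x)$. If $d(x)\le2\rho$, then $D(x)\le3\rho$. On the cell of a center $g$ we have $d(x)\le d(g)+D(x)$, so this cell lies within distance $3\max(\rho,d(g))$ of $g$.

Thus types 1 and 3 contribute at most $C\rho^{1-p/2}$, and level $t$ contributes at most $Ct^{1-p/2}$. Summing the geometric series,
$$
\sqrt\Lambda\le C\big(\rho\,\eta^{-(p-1)/4}+\rho^{1-p/2}\big)\le C\eta^{-\omega/2}.\qquad∎
$$

### 4.3 Spherical Boundary: Lower Bound

One of the two terms in the last display is always unavoidable. Centers close to much of the sphere force many small cells. Centers far from much of the sphere force many long cells.

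**Proposition 9.** *For every $\eta>0$, a nearest-center rule with error at most $\eta$ has cost at least $c\eta^{-\omega}$. The centers may lie anywhere in $\mathbb R^p$.*

*Proof.* Since $\Lambda\ge1$, we may assume that $\eta$ is small. Put
$$
\delta=A\eta,\qquad\rho=\delta^{(p-1)/(2p)},\qquad s=\rho/400,\qquad\Sigma=\{1<|x|<1+\delta\}.
$$
The large constant $A$ is fixed below, and the constants in the first three steps do not depend on it. Note that $\sqrt\delta/\rho\to0$ as $\eta\to0$. In particular, we may assume $3\delta\le s^2$.

Let $D(x)$ be the distance from $x$ to its center, and let $u(x)$ be the unit vector toward that center. On $\{D\ge2t\}$, define $T_t(x)=x+tu(x)$. This map keeps each point in its Voronoi cell and is injective. Polar coordinates about each center show that it shrinks volumes by a factor of at most $2^{p-1}$.

*Step 1: most of the shell is covered by small pieces.* Put $m_i=|V_i\cap\Sigma|$. Call a cell *regular* if it is labeled outer, $m_i>0$, and its part inside the unit ball has volume at most $m_i$. Any other cell has misclassified volume at least $m_i$. So the irregular cells cover volume at most $C\eta$ of $\Sigma$.

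For a regular cell, let $P$ be the closure of $V_i\cap\{|x|\le1+\delta\}$. The function $\zeta(x)=(1+\delta)^2-|x|^2$ is concave and nonnegative on $P$. It is at most $3\delta$ on at least half of $P$.

Let $x^*$ maximize $\zeta$ on $P$, and shrink $P$ toward $x^*$ by the factor $1-1/(4p)$. The image has at least $3/4$ of the volume of $P$, and $\zeta\ge\zeta(x^*)/(4p)$ on it. Hence $\zeta(x^*)\le12p\delta$.

Since $x^*$ is the point of $P$ closest to the origin, $\langle x-x^*,x^*\rangle\ge0$ on $P$. Expanding $|x|^2-|x^*|^2\le12p\delta$ about $x^*$ gives
$$
|x-x^*|\le C\sqrt\delta,\qquad0\le\langle x-x^*,x^*\rangle\le6p\delta\qquad(x\in P). \tag{11}
$$
As $|x^*|\ge1/2$, it follows that
$$
m_i\le C\delta^{(p+1)/2}. \tag{12}
$$

*Step 2: few directions are nearly tangent.* Let
$$
Q=\{y\in\Sigma: D(y)\ge\rho,\ |\langle u(y),y\rangle|\le s\}.
$$
We show that $|Q|\le C\eta$. For $y\in Q$, put $y'=T_s(y)$ and $x=(1-2s^2)y'$. Then $1-s^2\le|y'|^2\le1+4s^2$, so
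$$
1-3s^2\le|x|<1,\qquad|x-y'|\le3s^2,\qquad|x-y|\le2s,\qquad D(x)\ge\rho/2 .
$$

Let $g$ and $g'$ be the centers of $y$ and $x$, and put $D=D(y)$. The affine function $\phi(z)=|z-g'|^2-|z-g|^2$ satisfies $\phi(y)\ge0$, $\phi(g)=|g-g'|^2$ and $\phi(x)\le0$. Its gradient has length $2|g-g'|$. Therefore
$$
\frac sD|g-g'|^2\le\phi(y')\le6s^2|g-g'|,
$$
and so $|g-g'|\le6sD$.

The vectors $g'-x$ and $g-y'$ thus differ by at most $9sD$, and the second has length at least $D/2$. It follows that $|u(x)-u(y)|\le36s$ and $\langle u(x),x\rangle\ge-39s$. The point $x'=T_{\rho/4}(x)\in\Omega$ then satisfies
$$
|x'|^2\ge1-6s^2-\tfrac{39}2s\rho+\tfrac1{16}\rho^2>1 .
$$
So $x$ and $x'$ lie in the same cell and in different classes, and one of them is misclassified. The maps $y\mapsto x$ and $y\mapsto x'$ are injective and shrink volumes by bounded factors. Hence $|Q|\le C\eta$.

*Step 3: a distant center forces a large cell.* Suppose a regular cell contains a point $y\in\Sigma\setminus Q$ with $D(y)\ge\rho$. It also contains $y''=y+\rho u(y)$. By (11),
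$$
|\langle y''-x^*,x^*\rangle|\ge\rho(s-C\sqrt\delta)-6p\delta\ge c\rho^2 .
$$
For $0\le t\le1/2$, the set $(1-t)P+ty''$ lies in the closure of $V_i$ and has volume at least $2^{-p}m_i$. By the second inequality in (11), two such sets are disjoint when their parameters differ by more than $C\delta/\rho^2$. So $|V_i|\ge cm_i\rho^2/\delta$, and (12) gives
$$
\sqrt{|V_i|}\ge c\rho\,\delta^{-(p+3)/4}\,m_i . \tag{13}
$$

*Step 4: conclusion.* We have $|\Sigma|\ge c\delta$. Fix $A$ so large that $Q$ and the irregular cells together cover at most a quarter of $\Sigma$.

If $D\ge\rho$ on at least half of $\Sigma$, the cells of Step 3 cover at least a quarter of $\Sigma$. Summing (13) gives $\sqrt\Lambda\ge c\rho\,\delta^{-(p-1)/4}$.

Otherwise $D<\rho$ on at least half of $\Sigma$. The radial projection of this set has at least a constant fraction of the area of the sphere. Above that projection, $D<2\rho$ at all radii in $[1,1+\rho]$. So $\Omega\cap\{D<2\rho\}$ has volume at least $c\rho$. Each cell meets this set in volume at most $C\rho^p$, which gives $\sqrt\Lambda\ge c\rho^{1-p/2}$.

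By the choice of $\rho$, both bounds equal $c\delta^{-\omega/2}$. ∎

**Theorem 10.** *For the spherical boundary in dimension $p\ge3$ and all small $\eta>0$, the following hold.*

*(a) Every network with $r$ basis vectors and $\epsilon\le1+\eta$ has*
$$
\gamma\ge\frac{c\,\eta^{-(p-1)(p-2)/(2p)}}{\log^{2p}(r/\eta)} .
$$

*(b) Some network with basis in $\Omega$ has $r\le C\eta^{-p}$, $\epsilon\le1+\eta$, $\kappa\le\eta$ and*
$$
\gamma\le C\eta^{-(p-1)(p-2)/(2p)} .
$$

*Proof.* For (a), we may assume $\gamma\le\eta^{-\omega}$, so that $L\le C\log(r/\eta)$ in Theorem 7(a). That theorem and Proposition 9 give $L^{p+2}\gamma\ge c(L^2\eta)^{-\omega}$. It remains to note that $p+2+2\omega\le2p$.

For (b), apply Proposition 8 with a small constant multiple of $\eta$, and then Theorem 7(b). ∎

Thus two classes with a smooth boundary already force a polynomially growing spectral risk, for every basis of polynomial size.

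### 4.4 Effect of an Extra Coordinate

Append a zero coordinate to the data, and allow the basis vectors to lie anywhere in $\mathbb R^{p+1}$. The data carry no new information, but the optimal risk changes.

**Proposition 11.** *In this setting, for small $\eta$, some network with $r\le C\eta^{-p}$ and $\epsilon\le1+\eta$ has*
$$
\gamma\le C\log^2(1/\eta)\quad(p=3),\qquad\gamma\le C\eta^{-(p-3)/2}\quad(p\ge4).
$$
*Every network with $\epsilon\le1+\eta$ has $\gamma\ge c\eta^{-(p-3)/2}/\log^{2p}(r/\eta)$.*

*Proof.* Given finitely many affine functions $\langle g_i,x\rangle-b_i$, choose $s_i$ with $|g_i|^2+s_i^2=2b_i+B$, where $B$ is a large common constant. The center $(g_i,s_i)$ is closest to $(x,0)$ exactly when the $i$th function is largest. This is the standard lifting of a power diagram [2].

Put $t_k=4^k\eta$ for those $k\ge0$ with $t_k\le1/4$. For $v\in\mathcal N(\sqrt{t_k})$, put $\ell_{k,v}(x)=\langle x,v\rangle-1-t_k$. The polytope $P_k=\{\max_v\ell_{k,v}\le0\}$ lies between the balls of radii $1+t_k$ and $1+2t_k$. Use the function $0$, labeled inner, and the functions $M^k\ell_{k,v}$, labeled outer. The inner cell is $P_0$, so the error is at most $C\eta$.

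As $M\to\infty$, a point outside $P_0$ is eventually assigned to the largest level $k$ for which it lies outside $P_k$. So for large $M$, the cells of level $k$ have total volume at most $Ct_k$. By Cauchy–Schwarz,
$$
\sqrt\Lambda\le1+C\sum_kt_k^{(3-p)/4}.
$$
The construction in Theorem 7(b) now gives the upper bounds, after $\eta$ is rescaled by a constant.

For the lower bound, the proof of Theorem 7(a) applies unchanged, because $\log(w_j/w_i)$ is still affine on $\Omega$. Step 1 of Proposition 9 uses only the convexity of the cells. For large $A$, the regular cells cover half of $\Sigma$, and (12) gives $\sqrt\Lambda\ge c\delta^{(3-p)/4}$. We conclude as in Theorem 10(a). ∎

In dimension three, the extra coordinate reduces the optimal risk from about $\eta^{-1/3}$ to at most $C\log^2(1/\eta)$.

## 5 Related Work

The closest work falls into three groups.

1. **Spectral risk.** The definitions and the sufficiency of the ideal graph condition are due to Hu, Pan and Wu [8]. Their bounds for nRBFN concern ideal graphs and very small perturbations of them. We know of no earlier converse, and of no earlier determination of the least spectral risk for a curved boundary.

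2. **Analytic functions and indicators.** Belkin [3] showed that smooth radial kernels need very large norms to gain fitting capacity. Attali [1] compares coefficient-constrained analytic networks with polynomials. These arguments use a fixed kernel or controlled analyticity, whereas Theorem 4 allows every width and a normalizing denominator. An analogue for polynomials is Bourgain's Fourier tail bound [4], whose sharp Gaussian form is due to Kindler, Kirshner and O'Donnell [11]. The method of combining localization [9] with a one-variable inequality follows Carbery and Wright [6] and Nazarov, Sodin and Volberg [13]. Our addition is the weighting by $w_i^\theta$, which controls the denominator and produces the between-class weight.

3. **Approximation of boundaries.** The number of facets needed to approximate a smooth convex body is classical [7]. Kerem and Weiss [10] study error and compression rates of prototype rules. These works count facets or centers, while the cost $\Lambda$ also depends on the cell volumes. Reflecting a center in a facet is a standard device [15]. The centers of type 4 form a Whitney decomposition, and the layers in Proposition 11 have the parabolic scaling of curvelets [5].

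## 6 Future Work

Three questions remain. (1) Our results concern the data distribution. It would be useful to know the sample size at which (6) holds for the training quantities, uniformly over networks. (2) Propositions 8 and 9 match up to constants, but the passage to arbitrary votes loses powers of $\log(r/\eta)$. We do not know whether this loss is necessary, or whether an exponentially large basis can lower the exponent. (3) Theorem 7 applies to all class boundaries, but we have evaluated the least cost only for a sphere. Saddle-shaped boundaries are the natural next case.

## Appendix A: Analytic Functions Close to the Indicator Vectors

We prove Lemma 2, starting with polynomials. Let $P:\mathbb R\to\mathbb R^K$ have degree less than $n$. Put $q=\operatorname{dist}(P,E)$, and suppose $q(0)\ge1/4$. We claim that
$$
\int_{-1}^1q^2\ge c_0/n \tag{14}
$$
for an absolute $c_0>0$. We may assume that the integral is at most $1/n$.

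The trigonometric polynomial $Q(\phi)=P(\cos\phi)\sin\phi$ has degree at most $n$. Let $M=\max|Q|$. Bernstein's inequality, applied to $\langle Q,v\rangle$ for each unit vector $v$, gives $|Q'|\le nM$. So $|Q|\ge M/2$ on an arc of length $1/n$. Since $|Q|\le1+q(\cos\phi)|\sin\phi|$,
$$
\frac{(M/2-1)_+^2}{n}\le\int_0^{2\pi}q(\cos\phi)^2\sin^2\phi\,d\phi\le\frac2n .
$$
Thus $M\le5$. Dividing $Q$ by $\sin\phi$ on $[\pi/3,2\pi/3]$ gives $|P'|\le Cn$ on $[-1/2,1/2]$. Hence $q\ge1/8$ on an interval of length $c/n$, which proves (14).

Now let $P$ be the Taylor polynomial of $\Phi$ at $0$ through degree $n-1$. It is real and has $P(0)=\Phi(0)$. By Cauchy's estimate, $|\Phi-P|\le16e^m2^{-n}$ on $[-1,1]$. Take $n=\lceil Am\rceil$, with $A$ an absolute constant so large that this bound is at most $\frac14\sqrt{c_0/n}$ for all $m\ge1$. The triangle inequality in $L^2[-1,1]$ and (14) give
$$
\int_{-1}^1\operatorname{dist}(\Phi,E)^2\ge\frac{c_0}{4n}\ge\frac cm .\qquad∎
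$$

## References

[1] J.-G. Attali. Analytic regularity and approximation limits of coefficient-constrained shallow networks. arXiv:2601.04914, 2026.

[2] F. Aurenhammer. Power diagrams: properties, algorithms and applications. *SIAM J. Comput.* 16, 1987.

[3] M. Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. *COLT*, 2018.

[4] J. Bourgain. On the distribution of the Fourier spectrum of Boolean functions. *Israel J. Math.* 131, 2002.

[5] E. Candès and D. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* 57, 2004.

[6] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

[7] P. M. Gruber. Asymptotic estimates for best and stepwise approximation of convex bodies II. *Forum Math.* 5, 1993.

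[8] Z. Hu, G. Pan and Z. Wu. Spectral-graph based classifications: linear regression for classification and normalized radial basis function network. arXiv:1705.06922, 2017.

[9] R. Kannan, L. Lovász and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13, 1995.

[10] O. Kerem and R. Weiss. On error and compression rates for prototype rules. *AAAI*, 2023.

[11] G. Kindler, N. Kirshner and R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *Israel J. Math.* 225, 2018.

[12] J. Moody and C. Darken. Fast learning in networks of locally-tuned processing units. *Neural Comput.* 1, 1989.

[13] F. Nazarov, M. Sodin and A. Volberg. Local dimension-free estimates for volumes of sublevel sets of analytic functions. *Israel J. Math.* 133, 2003.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1980–1981.

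[15] S. Salzberg, A. Delcher, D. Heath and S. Kasif. Best-case results for nearest-neighbor learning. *IEEE Trans. Pattern Anal. Mach. Intell.* 17, 1995.

[16] L. Xu, A. Krzyżak and A. Yuille. On radial basis function nets and kernel regression: statistical consistency, convergence rates, and receptive field size. *Neural Networks* 7, 1994.
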